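\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort&compress]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Spectral norm of random tensors\\ with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tomioka and Suzuki bounded the spectral norm of an $n\times\cdots\times n$ tensor of order $K$ with independent sub-Gaussian entries by $O(\sqrt d)$, where $d=nK\log K$. We show that for $K\ge3$ the amount of independence needed for this bound is itself $\Theta(d)$, uniformly in $n$ and $K$. For matrices it is $O(\log n)$. More precisely, for an absolute constant $c$ and every $t\le cd$, there is a $t$-wise independent sign tensor all of whose outcomes have norm at least $c\,d^{3/4}t^{-1/4}$. For fixed $K\ge3$ and $C_K\log n\le t\le n$, the largest expected norm of a $t$-wise independent sign tensor is $n^{K/4}t^{-(K-2)/4}$ up to a power of $\log(en/t)$, and we give the corresponding formula for unequal dimensions. The proof reweights a spiked tensor by the square of a polynomial. It also yields lower bounds on the degree of any moment method for the spectral norm, and on the strength that a quantum state design needs in order to guarantee typical geometric entanglement.
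\end{abstract}

\section{Notation and main result}
Throughout, $\tX$ is a real $n_1\times\cdots\times n_K$ array with $K\ge3$ and $n_1\ge\cdots\ge n_K\ge2$. It has $N=n_1\cdots n_K$ entries $X_i$, and its spectral norm is
\begin{align*}
\norm{\tX}=\max_{\vu_1,\ldots,\vu_K}\ip{\tX}{\vu_1\circ\cdots\circ\vu_K},
\end{align*}
where each $\vu_k\in\RR^{n_k}$ is a unit vector. \citet{TomSuz14} proved that if the entries are independent and $\EE e^{aX_i}\le e^{\sigma^2a^2/2}$ for all real $a$, then for $0<\delta<1$
\begin{align}
\label{eq:TS}
P\left(\norm{\tX}\le\sigma\sqrt{8D}\right)\ge1-\delta,\qquad
D=\Bigl(\sum_{k}n_k\Bigr)\log\frac{2K}{\log(3/2)}+\log\frac2\delta .
\end{align}

Independence enters their proof only through the tail of one linear form at a time, and they use this to treat two dependent models. We ask how much of it can be removed. The entries are \emph{$t$-wise independent} if any $t$ or fewer of them are independent, and $\tX$ is a \emph{sign tensor} if each entry is uniform on $\{\pm1\}$. For an $n\times n$ matrix and even $t$ we have $\op{X}^t\le\tr(XX^\top)^{t/2}\le n\op{X}^t$. The middle term is a polynomial of degree $t$, so $t=O(\log n)$ already gives norm $O(\sigma\sqrt n)$. We will see that from order three on, with equal dimensions, $t$ must be proportional to the logarithm of the size of the whole net used for \eqref{eq:TS}.

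We write $c,C$ for positive absolute constants and $c_K,C_K$ for positive constants depending only on $K$; they may change from line to line. The $L^r$ norm of a random variable is $\|\cdot\|_r$. Let $\tV=\vu_1\circ\cdots\circ\vu_K$ have independent factors, uniform on their spheres. For a uniform unit vector $\vu\in\RR^n$ and even $s\ge2$, put
\begin{align*}
\mu_n(s)=\|u_1\|_s=\Bigl(\prod_{i=0}^{s/2-1}\frac{2i+1}{n+2i}\Bigr)^{1/s},
\qquad \rho(s)=\prod_{k=1}^K\frac1{\mu_{n_k}(s)} .
\end{align*}
The function $\rho$ is decreasing. Our main result, Theorem~\ref{thm:main}, gives $t$-wise independent sign tensors whose norm is always at least $c\sqrt{t\rho(10t)}$. It needs three lemmas. The first estimates $\rho$.

\begin{lemma}
\label{lem:mu}
Let $n\ge2$, let $s\ge2$ be even, and put $h(s)=-\log\mu_n(s)$. Then
\begin{align}
h(s)&\ge\max\Bigl\{\frac12\log\Bigl(1+\frac n{2s}\Bigr),\ \frac n{4s}\log\Bigl(1+\frac sn\Bigr)\Bigr\},\label{eq:hlow}\\
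h(s)&\le\frac12\log\Bigl(1+\frac ns\Bigr)+\frac n{2s}\log\Bigl(1+\frac sn\Bigr),\label{eq:hup}\\
h(s)-h(s+2)&\ge\frac1{s+2}\cdot\frac n{4s}\log\Bigl(1+\frac s{3n}\Bigr).\label{eq:hdiff}
\end{align}
\end{lemma}
\begin{proof}
We have $h(s)=s^{-1}\sum_{i<s/2}f(2i+1)$, where $f(x)=\log(1+(n-1)/x)$ is decreasing and convex. The inequalities $f(2i+1)\ge f(s)$ and $f(2i+1)\ge(n-1)/(n+2i)$, together with $n-1\ge n/2$, give \eqref{eq:hlow}. Convexity gives $h(s)\le(2s)^{-1}\int_0^s\log(1+n/x)\,dx$, which is \eqref{eq:hup}. Finally,
\begin{align*}
(s+2)\bigl(h(s)-h(s+2)\bigr)&=2h(s)-f(s+1)\ge\frac1s\int_1^{s+1}\bigl(f(x)-f(s+1)\bigr)dx\\
&=\frac{n-1}s\int_1^{s+1}\frac{x-1}{x}\,\frac{dx}{x+n-1}\ge\frac{n-1}{2s}\log\frac{s+n}{n+1},
\end{align*}
where the last step keeps only $x\ge2$. Since $(s-1)/(n+1)\ge s/(3n)$, this proves \eqref{eq:hdiff}.
\end{proof}

The second lemma is a general criterion for a set to carry a $t$-wise independent law. Let $\pi$ be the uniform law on $\{\pm1\}^N$ or the standard Gaussian law on $\RR^N$. Norms of polynomials are taken under $\pi$. In both cases a polynomial $f$ of degree at most $m$ satisfies the hypercontractive inequality \citep[Chapters 9 and 11]{ODo14}
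\begin{align}
\label{eq:hyper}
\|f\|_r\le(r-1)^{m/2}\|f\|_2\qquad(r\ge2).
\end{align}
Let $\nu$ be a probability law with a density in $L^2(\pi)$, and let $L_j$ be the part of degree $j$ in the Walsh or Hermite expansion of that density. Then $L_0=1$, and $\EE_\nu f=\EE_\pi[f\sum_{j\le m}L_j]$ whenever $\deg f\le m$.

\begin{lemma}
\label{lem:support}
There is an absolute constant $C_0>0$ with the following property. Let $t\ge1$ be an integer, and suppose that
\begin{align}
\label{eq:mixed}
\|L_{j_1}\cdots L_{j_q}\|_2\le500^{-s}
\end{align}
for all positive integers $j_1,\ldots,j_q$ with sum $s\le10t$. Then every set $\cG$ with $\nu(\cG)\ge1-e^{-C_0t}$ carries a finitely supported probability law whose moments of degree at most $t$ equal those of $\pi$.
\end{lemma}
\begin{proof}
Map each point of $\cG$ to the vector of values of all Walsh or Hermite polynomials of degrees $1,\ldots,t$. If the conclusion fails, the origin is not in the convex hull of the image. A separating hyperplane then gives a polynomial $g$ of degree at most $t$ with
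\begin{align*}
\EE_\pi g=0,\qquad\|g\|_2=1,\qquad g\ge0\text{ on }\cG .
\end{align*}
Put $f=3^{-t}g(3^t-g)^2$, which is also nonnegative on $\cG$. By \eqref{eq:hyper}, $|\EE_\pi g^3|\le\|g\|_2\|g\|_4^2\le3^t$ and $\|g\|_6\le5^{t/2}$. Hence
\begin{align*}
\EE_\pi f=-2+3^{-t}\EE_\pi g^3\le-1,\qquad\|f\|_2\le4(3\sqrt5)^t\le27^t .
\end{align*}

We transfer this negative mean from $\pi$ to $\nu$ with a weight that is a square. Define polynomials $w_j$ by the formal identity
\begin{align*}
\Bigl(1+\sum_{j\ge1}L_jz^j\Bigr)^{-1/2}=\sum_{j\ge0}w_jz^j,\qquad\text{and put}\quad w=\sum_{j\le t}w_j .
\end{align*}
Thus $w_0=1$, and $w_j$ is the sum of $\binom{-1/2}{q}L_{j_1}\cdots L_{j_q}$ over all compositions $j=j_1+\cdots+j_q$. It has degree at most $j$, and the absolute values of these coefficients add up to at most $2^j$. In particular $\|w\|_2\le2$. By construction
\begin{align*}
\Bigl(\sum_{j\le t}w_jz^j\Bigr)^2\sum_{j\le5t}L_jz^j=1+\sum_{s=t+1}^{7t}R_sz^s .
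\end{align*}
Here $R_s$ is a combination of products as in \eqref{eq:mixed} with index sum $s$, and the absolute values of its coefficients add up to at most $\sum_{a+b\le s}2^{a+b}\le8^s$. Since $fw^2$ has degree at most $5t$, setting $z=1$ gives
\begin{align*}
\EE_\nu[fw^2]=\EE_\pi f+\sum_{s=t+1}^{7t}\EE_\pi[fR_s]\le-1+27^t\sum_{s>t}\Bigl(\frac8{500}\Bigr)^s\le-\frac12 .
\end{align*}
But $fw^2\ge0$ on $\cG$, so the Cauchy--Schwarz inequality yields $1/4\le\nu(\cG^c)\,\EE_\nu[f^2w^4]$. The polynomial $f^2w^4$ has degree at most $10t$, so by \eqref{eq:mixed} and \eqref{eq:hyper}
\begin{align*}
\EE_\nu[f^2w^4]\le\|f^2w^4\|_2\sum_{j\le10t}\|L_j\|_2\le2\|f\|_8^2\|w\|_{16}^4\le C^t .
\end{align*}
This is a contradiction when $C_0>\log(4C)$.
\end{proof}

The third lemma will verify \eqref{eq:mixed} when $t\le n_3$. It is the place where three large modes are used.

\begin{lemma}
\label{lem:overlap}
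Let $\tV^1,\ldots,\tV^q$ be independent copies of $\tV$, and put $S_q=\sum_{a<b}\ip{\tV^a}{\tV^b}$. If $T\le10n_3$ is even, $1\le s\le T$ is an integer, and $q\le2s$, then
\begin{align*}
\EE S_q^s\le\Bigl(\frac{C(s/T)^{3/2}}{\rho(T)}\Bigr)^s .
\end{align*}
\end{lemma}
\begin{proof}
Expand $\EE S_q^s=\sum_\Gamma\prod_k\phi_k(\Gamma)$. Here $\Gamma$ runs over sequences of $s$ pairs $a<b$, and $\phi_k(\Gamma)=\EE\prod_{(a,b)\in\Gamma}\ip{\vu_k^a}{\vu_k^b}$. Every monomial in the coordinates of a uniform unit vector has nonnegative mean, so $\phi_k(\Gamma)\ge0$.

For $k\ge4$ we use $\phi_k(\Gamma)\le\mu_{n_k}(T)^s$, which follows from H\"older's inequality. For $k\le3$ we replace $\vu_k^a$ by $\vg_k^a/\sqrt{n_k}$, with $\vg_k^a$ standard Gaussian. This cannot decrease $\phi_k(\Gamma)$: both versions vanish unless each index occurs in $\Gamma$ an even number of times, and the even moments of the length of $\vg_k^a/\sqrt{n_k}$ are at least one. Therefore
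\begin{align}
\label{eq:reduce}
(\EE S_q^s)^{1/s}\le\frac{\|\tilde S\|_s}{n_1n_2n_3}\prod_{k\ge4}\mu_{n_k}(T),\qquad
\tilde S=\sum_{a<b}\prod_{k=1}^3\ip{\vg_k^a}{\vg_k^b}.
\end{align}

For $I\subset\{1,\ldots,q\}$, let $\tilde S_I$ be the same sum over $a\in I$ and $b\notin I$. Since $\tilde S$ is twice the average of $\tilde S_I$ over all $I$, it suffices to bound $\|\tilde S_I\|_s$. Let $H_k$ be the matrix with rows $\vg_k^b$, $b\notin I$, and condition on $H_1,H_2,H_3$. The three matrices $(\ip{\vg_k^a}{\vg_k^b})_{a\in I,b\notin I}$ are then independent and centered Gaussian, with covariance at most $\op{H_k}^2$ times the identity. The sum $\tilde S_I$ is linear in each of them. By Jensen's inequality, adding independent Gaussian noise that brings each covariance up to this bound can only increase $\EE|\tilde S_I|^s$. Thus
\begin{align*}
\|\tilde S_I\|_s\le\Bigl\|\sum_{i=1}^m\xi_i\xi_i'\xi_i''\Bigr\|_s\ \prod_{k=1}^3\bigl\|\,\op{H_k}\bigr\|_s,
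\end{align*}
where $m=|I|(q-|I|)\le s^2$ and all $\xi_i,\xi_i',\xi_i''$ are independent standard normal variables.

A nonnegative $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F\|_s\le\EE F+C\sqrt s$, and $\EE\op{H_k}\le\sqrt{n_k}+\sqrt q$ \citep[Chapters 5 and 7]{Ver18}. As $s\le10n_3$, the $k$th factor in the product is at most $C\sqrt{n_k}$. The function $F=(\sum_i\xi_i^4)^{1/4}$ is $1$-Lipschitz with mean at most $(3m)^{1/4}$, so $\|F\|_s\le C\sqrt s$. Conditioning on $\xi',\xi''$ and using the Cauchy--Schwarz inequality, we get
\begin{align*}
\Bigl\|\sum_i\xi_i\xi_i'\xi_i''\Bigr\|_s\le\sqrt s\,\Bigl\|\Bigl(\sum_i(\xi_i'\xi_i'')^2\Bigr)^{1/2}\Bigr\|_s\le\sqrt s\,\|F\|_s^2\le Cs^{3/2}.
\end{align*}
Hence $\|\tilde S\|_s\le Cs^{3/2}\sqrt{n_1n_2n_3}$. For $k\le3$, \eqref{eq:hup} gives $\mu_{n_k}(T)^{-2}\le e(1+n_k/T)\le11e\,n_k/T$. Inserting these two estimates in \eqref{eq:reduce} finishes the proof.
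\end{proof}

\begin{theorem}
\label{thm:main}
There are absolute constants $c_0,c\in(0,1)$ with the following property. Let $K\ge3$, and let $t\ge1$ be an integer such that either
\begin{itemize}
\item[(a)] $t\le n_3$, or
\item[(b)] $n_1=\cdots=n_K=n$ and $t\le c_0\,nK\log K$.
\end{itemize}
Then there is a $t$-wise independent sign tensor $\tX$ every outcome of which satisfies
\begin{align*}
\norm{\tX}\ge c\sqrt{t\,\rho(10t)} .
\end{align*}
\end{theorem}
\begin{proof}
Put
\begin{align*}
T=10t,\qquad\lambda^2=c_1t\rho(T),\qquad\rho_0=32(C_0+1)/c_1 .
\end{align*}
The absolute constant $c_1\le1/36$ is fixed in Step 3, and its choice does not depend on $c_0$. In case (b) we assume $t>n$, since otherwise (a) applies.

\emph{Step 1: reductions.} In case (b), let $x=t/n>1$ and
\begin{align*}
\kappa=\frac{nK}{4T}\log\Bigl(1+\frac T{3n}\Bigr)=\frac K{40x}\log\Bigl(1+\frac{10x}3\Bigr).
\end{align*}
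If $x\le\sqrt K$, then $\kappa\ge\sqrt K/40$, while $K\log K>1/c_0$. If $x>\sqrt K$, then $\kappa\ge1/(80c_0)$. So $\kappa\ge\max\{8,\log\rho_0\}$ when $c_0$ is small enough. By \eqref{eq:hlow}, $\rho(T)\ge e^\kappa\ge\rho_0$. Since $y^{-1}\log(1+y)$ is decreasing, \eqref{eq:hdiff} shows that for even $j\le T$
\begin{align*}
\log\rho(j)-\log\rho(j+2)\ge\frac\kappa{j+2}\ge\frac4j\ge2\log\frac{j+2}j .
\end{align*}
Thus, in case (b),
\begin{align}
\label{eq:mono}
j^2\rho(j)\ge T^2\rho(T)\qquad(j=2,4,\ldots,T).
\end{align}

A single fiber shows that every array of signs has norm at least $\sqrt{n_1}$. In case (a) this proves the theorem if $\rho(T)<\rho_0$. So we may assume $\rho(T)\ge\rho_0$ in both cases.

\emph{Step 2: a spiked law.} We have $\EE\sum_iV_i^4=\prod_k3/(n_k+2)$, and therefore
\begin{align*}
\rho(4)\,\EE\sum_iV_i^4=\prod_k\Bigl(\frac{27n_k}{(n_k+2)^3}\Bigr)^{1/4}\le\min\Bigl\{1,\frac9{n_3}\Bigr\},
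\end{align*}
because the $k$th factor is at most $\min\{1,3/\sqrt{n_k}\}$. In case (a), $t\rho(T)\le n_3\rho(4)$. In case (b), $t\rho(T)\le\rho(4)$ by \eqref{eq:mono}. Either way $\lambda^2\EE\sum_iV_i^4\le9c_1\le1/4$, so the event
\begin{align*}
\mathcal E=\Bigl\{\lambda^2\sum_iV_i^4\le\frac12\Bigr\}
\end{align*}
has probability at least $1/2$.

Draw $\tV$ conditioned on $\mathcal E$. Set $\theta_i=\lambda V_i$ if $\lambda|V_i|\le1$, and $\theta_i=0$ otherwise. Given $\tV$, let the $X_i\in\{\pm1\}$ be independent with means $\theta_i$. Call the resulting law $\nu$. On $\mathcal E$, the entries with $\lambda|V_i|>1$ contribute at most $1/2$ to $\sum_iV_i^2=1$. Hence $\ip\tX\tV$ has conditional mean at least $\lambda/2$, and Hoeffding's inequality gives
\begin{align}
\label{eq:bad}
\nu\left(\norm\tX<\lambda/4\right)\le e^{-\lambda^2/32}\le e^{-(C_0+1)t}.
\end{align}

\emph{Step 3: products of the $L_j$.} Write $[z^j]$ for coefficient extraction. We have $L_j(\tX)=\EE_\theta[z^j]\prod_i(1+z\theta_iX_i)$. With independent copies $\theta^1,\ldots,\theta^q$ of $\theta$, it follows that
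\begin{align*}
\EE_\pi\prod_{a=1}^qL_{j_a}=\EE\,[z_1^{j_1}\cdots z_q^{j_q}]\prod_{i=1}^N\ \sum_{\substack{I\subset\{1,\ldots,q\}\\|I|\text{ even}}}\ \prod_{a\in I}z_a\theta_i^a .
\end{align*}
Every even set has a perfect matching. So, as a series in the variables $z_a\theta_i^a$, the product over $i$ is dominated coefficient by coefficient by
\begin{align}
\label{eq:exp}
\exp\Bigl(\sum_{a<b}z_az_b\ip{\theta^a}{\theta^b}\Bigr).
\end{align}

For every monomial $M$ in $N$ variables we have $0\le\EE M(\theta)\le2\,\EE M(\lambda\tV)$, where $\tV$ on the right is unconditioned. To see this, write $M(\tV)$ as a monomial in the coordinates of the $\vu_k$. If some exponent is odd, both means vanish, since $\mathcal E$ and the truncation are invariant under sign changes of these coordinates. Otherwise $0\le M(\theta)\le M(\lambda\tV)$ pointwise, and conditioning on $\mathcal E$ costs a factor of at most $2$.

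We may therefore replace each $\theta^a$ in \eqref{eq:exp} by $\lambda\tV^a$ at a total cost of $2^q$. All coefficients have nonnegative means, so each mean is bounded by the sum of those of the same total degree. This proves
\begin{align}
\label{eq:replica}
\EE_\pi\prod_{a=1}^qL_{j_a}\le\frac{2^q\lambda^{2s}}{s!}\,\EE S_q^s\qquad\text{if }j_1+\cdots+j_q=2s .
\end{align}

Now let $j_1,\ldots,j_q$ be positive integers with sum $s\le T$. In case (a), apply \eqref{eq:replica} with every factor repeated twice. Since $2q\le2s$ and $s!\ge(s/e)^s$, Lemma~\ref{lem:overlap} gives
\begin{align*}
\|L_{j_1}\cdots L_{j_q}\|_2^{2/s}\le\frac{4e\lambda^2}s\cdot\frac{C(s/T)^{3/2}}{\rho(T)}\le Cc_1 .
\end{align*}
In case (b), use \eqref{eq:replica} with two equal factors. The mean of $\ip{\tV^1}{\tV^2}^j$ is $0$ for odd $j$ and $\rho(j)^{-j}$ for even $j$. So $L_j=0$ for odd $j$, and $\|L_j\|_2^{2/j}\le2e\lambda^2/(j\rho(j))$ for even $j$. If all $j_a$ are even, then H\"older's inequality, \eqref{eq:hyper} and \eqref{eq:mono} give
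\begin{align*}
\|L_{j_1}\cdots L_{j_q}\|_2\le\prod_a\|L_{j_a}\|_{2s/j_a}\le\prod_a\Bigl(\frac{4eT\lambda^2}{j_a^2\rho(j_a)}\Bigr)^{j_a/2}\le(4ec_1)^{s/2}.
\end{align*}
Thus \eqref{eq:mixed} holds in both cases if $c_1$ is a small enough absolute constant.

By \eqref{eq:bad}, Lemma~\ref{lem:support} applies to $\cG=\{\norm\tX\ge\lambda/4\}$. A law on $\{\pm1\}^N$ with the uniform moments up to degree $t$ is $t$-wise independent with uniform entries, so the theorem follows.
\end{proof}

The argument proves existence and gives no efficient sampler. Multiplying the entries by absolute values of independent standard normal variables produces $t$-wise independent Gaussian entries. By Jensen's inequality, the lower bound then holds in expectation with an extra factor $\sqrt{2/\pi}$.

Under full independence, \citet{DarMcK26} obtained bounds of the type \eqref{eq:TS} with better constants, and \citet{LinLu26} showed that the factor $\sqrt{\log K}$ is needed already for $2\times\cdots\times2$ sign tensors. Limited independence was studied for random graphs by \citet{AloNus08}. We know of no earlier result showing that more than logarithmic independence is needed for tensors.

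Several ingredients of the proof have precedents. For fixed $K$, the size $n^{K/4}t^{-(K-2)/4}$ is the known threshold at which polynomials of degree $t$ detect a spike, and the estimate of a single $\|L_j\|_2$ is the standard calculation behind it \citep{HopEtAl17,KunWeiBan19}. That calculation makes the moments approximately equal; see \citet{KotEtAl23} and \citet{HsiEtAl26} for its consequences. Approximate independence was corrected to exact independence by \citet{AloEtAl07} and \citet{ODoZha18}. The latter correction costs $e^t(\sum_{1\le j\le t}\|L_j\|_2^2)^{1/2}$ in total variation, which confines it to $t=O(\log N)$ when the sum is only polynomially small. Separation combined with hypercontractivity was used to study supports of $t$-wise independent laws by \citet{AusHas11}. The weight $w^2$ is modeled on the mollifier with which \citet{Sel42} detected zeros of the zeta function.

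\subsection{Implication for the independence assumption}
\begin{corollary}
\label{cor:threshold}
Let $K\ge3$.
\begin{itemize}
\item[(i)] The bound \eqref{eq:TS} remains true if the sub-Gaussian entries are only $t$-wise independent with $t\ge4D$.
\item[(ii)] Let $n_1=\cdots=n_K=n$ and $d=nK\log K$. For every integer $1\le t\le c_0d$, there is a $t$-wise independent sign tensor every outcome of which satisfies
\begin{align*}
\norm\tX\ge c\,(d/t)^{1/4}\sqrt d .
\end{align*}
\end{itemize}
In particular, for equal dimensions and $\delta\ge e^{-d}$, the bound \eqref{eq:TS} holds when $t\ge Cd$, whereas the event in \eqref{eq:TS} can have probability zero when $1\le t\le cd$.
\end{corollary}
\begin{proof}
Part (i) is a short consequence of \citet[Theorem 2.1(a)]{DarMcK26}, which states that for every fixed tensor and every even $s$
\begin{align}
\label{eq:DM}
\norm\tX^s\le\rho(s)^s\,\EE_\tV\ip\tX\tV^s .
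\end{align}
Choose an even $s\in[3D,4D]$. For fixed $\tV$, the $s$th moment of $\ip\tX\tV$ is the same as under full independence. Using $|x|^s\le(s/(ea))^s(e^{ax}+e^{-ax})$ with $a=\sqrt s/\sigma$, we see that it is at most $2(\sigma^2s/e)^{s/2}$.

Put $\Sigma=\sum_kn_k$ and $y=D/\Sigma$, so that $y\ge\log(4.9K)$. By \eqref{eq:hup} and the concavity of the logarithm,
\begin{align*}
s\log\rho(s)\le\frac\Sigma2\Bigl(1+\log\Bigl(1+\frac{Ks}\Sigma\Bigr)\Bigr)\le\frac\Sigma2\bigl(1+\log y+\log(4.9K)\bigr)\le D .
\end{align*}
Markov's inequality now gives
\begin{align*}
P\left(\norm\tX>\sigma\sqrt{8D}\right)\le2e^D\Bigl(\frac s{8eD}\Bigr)^{s/2}\le2e^D(2e)^{-3D/2}\le2e^{-D}\le\delta .
\end{align*}

For (ii), by Theorem~\ref{thm:main} it suffices to show that $\rho(10t)\ge c(d/t)^{3/2}$. Put $x=t/n$, so that $d/t=(K\log K)/x$. From \eqref{eq:hlow} we get
\begin{align*}
\rho(10t)\ge\begin{cases}
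(20x)^{-3/2}(21/20)^{(K-3)/2}&\text{if }x\le1,\\
\exp(\sqrt K/40)&\text{if }1<x\le\sqrt K,\\
\exp\bigl(d/(80t)\bigr)&\text{if }x>\sqrt K.
\end{cases}
\end{align*}
Each expression is at least $c(d/t)^{3/2}$ in its range. The last assertion follows because $D\le Cd$, and signs are sub-Gaussian with $\sigma=1$.
\end{proof}

\subsection{Implication for tensors of fixed order}
For fixed $K$, Theorem~\ref{thm:main} is nearly sharp for every shape, also far below the threshold. The upper bound adapts the spectral certificates of \citet{BhaGurLee17}, \citet{RagRaoSch17} and \citet{WeiAlaMoo19}, in the bosonic form of \citet{Has20}. We give a proof because we need unequal dimensions and control of the degree in the entries.

\begin{lemma}
\label{lem:upper}
Let $\ell\ge1$ be an integer, $P_k=(n_k+\ell-1)/\ell$, and let $p\ge2K\ell\log(eP_1)$ be even. Every $2p$-wise independent sign tensor satisfies
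\begin{align*}
\EE\norm\tX^2\le n_1+Cp\sqrt{P_1\cdots P_K}.
\end{align*}
\end{lemma}
\begin{proof}
Fix a mode $k$, and let $e_\gamma$ be orthonormal vectors indexed by multi-indices $\gamma\in\mathbb Z_{\ge0}^{n_k}$. For $1\le i\le n_k$, define a map $a_i$ from the span of those with $|\gamma|=\ell$ to the span of those with $|\gamma|=\ell-1$: it lowers $\gamma_i$ by one and multiplies by $\sqrt{\gamma_i/\ell}$. Then $\sum_ia_i^\top a_i=I$ and $\sum_ia_ia_i^\top=P_kI$. If $\vu$ is a unit vector, so is $\vu^{(\ell)}=\sum_{|\gamma|=\ell}\sqrt{\ell!/\gamma!}\,\vu^\gamma e_\gamma$, and $a_i\vu^{(\ell)}=u_i\vu^{(\ell-1)}$.

Split $\{2,\ldots,K\}$ into sets $J$ and $J'$ so that $\alpha=\prod_{k\in J}P_k$ and $\beta=\prod_{k\in J'}P_k$ differ by a factor of at most $P_1$. Adding each mode in turn to the side with the smaller product achieves this. For $j=(j_2,\ldots,j_K)$ let
\begin{align*}
A_j=\bigotimes_{k\in J}a_{j_k}\otimes\bigotimes_{k\in J'}a_{j_k}^\top,\qquad\text{so that}\quad\sum_jA_jA_j^\top=\alpha I,\quad\sum_jA_j^\top A_j=\beta I .
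\end{align*}
Write the entries of $\tX$ as $X_{ij}$ with $i\le n_1$, and put
\begin{align*}
Z=\sum_i\sum_{j\ne j'}X_{ij}X_{ij'}\,A_j\otimes A_{j'}^\top .
\end{align*}
Given unit vectors $\vu_2,\ldots,\vu_K$, tensor products of the $\vu_k^{(\ell)}$ and $\vu_k^{(\ell-1)}$ give unit vectors $\xi,\zeta$ with $\xi^\top A_j\zeta=\prod_{k\ge2}u_{kj_k}$. Then
\begin{align*}
(\xi\otimes\zeta)^\top Z(\zeta\otimes\xi)=\sum_i\Bigl(\sum_jX_{ij}\prod_{k\ge2}u_{kj_k}\Bigr)^2-n_1,
\end{align*}
and hence $\norm\tX^2\le n_1+\op Z$.

All matrices in this proof have at most $(eP_1)^{2K\ell}\le e^p$ rows and columns. The polynomial $\tr(ZZ^\top)^{p/2}$ has degree $2p$ and lies between $\op Z^p$ and $e^p\op Z^p$. So, at the cost of a factor $e$, it suffices to bound $[Z]$ for fully independent signs, where $[Y]=(\EE\op Y^p)^{1/p}$.

We use two standard inequalities for independent signs $\epsilon_a,\epsilon_a'$ and fixed matrices of this size. They are decoupling \citep[Section 6.1]{Ver18} and the noncommutative Khintchine inequality \citep{LusPis91,Buc01}:
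\begin{align*}
\Bigl[\sum_{a\ne b}\epsilon_a\epsilon_bB_{ab}\Bigr]&\le4\Bigl[\sum_{a,b}\epsilon_a\epsilon_b'B_{ab}\Bigr],\\
\Bigl[\sum_a\epsilon_aB_a\Bigr]&\le C\sqrt p\,\Bigl(\Bigl\|\sum_aB_aB_a^\top\Bigr\|_{\rm op}^{1/2}+\Bigl\|\sum_aB_a^\top B_a\Bigr\|_{\rm op}^{1/2}\Bigr).
\end{align*}
Put $M_i=\sum_jX_{ij}A_j$, $U=\sum_iM_iM_i^\top$, $W=\sum_iM_i^\top M_i$ and $\Psi=\sqrt{\beta[U]}+\sqrt{\alpha[W]}$. Decoupling turns $Z$, $U-n_1\alpha I$ and $W-n_1\beta I$ into sums $\sum_{i,j}X_{ij}'B_{ij}$, where $B_{ij}$ is $M_i\otimes A_j^\top$, $M_iA_j^\top$ and $M_i^\top A_j$ respectively. In each case one of $\sum B_{ij}B_{ij}^\top$ and $\sum B_{ij}^\top B_{ij}$ has norm at most $\beta\op U$, and the other has norm at most $\alpha\op W$. The Khintchine inequality, applied conditionally on $\tX$, gives
\begin{align*}
[Z]\le C\sqrt p\,\Psi,\qquad[U]\le n_1\alpha+C\sqrt p\,\Psi,\qquad[W]\le n_1\beta+C\sqrt p\,\Psi .
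\end{align*}
Thus $\Psi^2\le4n_1\alpha\beta+C\sqrt p\,(\alpha+\beta)\Psi$. Since $n_1\le pP_1$ and $\alpha+\beta\le2\sqrt{P_1\alpha\beta}$, we obtain $\Psi\le C\sqrt{pP_1\alpha\beta}$, and so $[Z]\le Cp\sqrt{P_1\cdots P_K}$.
\end{proof}

\begin{corollary}
\label{cor:fixed}
Let $K\ge3$, let $1\le t\le n_1$ be an integer, and put
\begin{align*}
R=\sqrt t\,\prod_{k=1}^K\Bigl(1+\frac{n_k}t\Bigr)^{1/4}.
\end{align*}
There is a $t$-wise independent sign tensor with $\norm\tX\ge c_K(\sqrt{n_1}+R)$ for every outcome. If also $t\ge C_K\log n_1$, then every $t$-wise independent sign tensor satisfies
\begin{align*}
\EE\norm\tX\le\sqrt{n_1}+C_KR\,\log^{K/4}(en_1/t).
\end{align*}
\end{corollary}
\begin{proof}
The norm is always at least $\sqrt{n_1}$. If $t>n_3$, then $R\le C_K\sqrt{n_1}$ and the lower bound is immediate. If $t\le n_3$, it follows from Theorem~\ref{thm:main}(a), because \eqref{eq:hlow} gives $t\rho(10t)\ge20^{-K/2}R^2$.

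For the upper bound let $\Lambda=\log(en_1/t)$, and choose $b\ge1$, depending only on $K$, with $2K(2+\log(4b))\le b/4$. Put $\ell=\lfloor t/(b\Lambda)\rfloor$. If $C_K$ is large, then $\ell\ge1$ and $t\ge8$. We have $P_k\le2b\Lambda(1+n_k/t)$, and hence $\log(eP_1)\le(2+\log(4b))\Lambda$. So $2K\ell\log(eP_1)\le t/4$, and Lemma~\ref{lem:upper} applies with any even $p\in[t/4,t/2]$.
\end{proof}

For equal dimensions $R$ is of order $n^{K/4}t^{-(K-2)/4}$. We do not know whether the logarithm in Corollary~\ref{cor:fixed} is needed. When $K$ grows, Corollary~\ref{cor:threshold} locates the threshold, but below it a gap remains between our lower bound $c\sqrt{t\rho(10t)}$ and the upper bound $C\sqrt t\,\rho(t)$ that \eqref{eq:DM} gives for even $t$.

\subsection{Implication for the moment method}
A moment method bounds a function of the norm by a polynomial in the entries and then takes the mean. Traces of matrix powers and \eqref{eq:DM} are examples. The next statement covers all polynomials, including those that are not sums of squares and have no symmetry.

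\begin{corollary}
Let $K\ge3$, $n_1=\cdots=n_K=n$, $d=nK\log K$, and let $1\le t\le c_0d$ be an integer. Suppose that $\Phi$ is nondecreasing and that $Q$ is a polynomial of degree at most $t$ with $Q(\tX)\ge\Phi(\norm\tX)$ on $\{\pm1\}^N$. Then, for fully independent signs,
\begin{align*}
\EE Q(\tX)\ge\Phi\bigl(c\,(d/t)^{1/4}\sqrt d\bigr).
\end{align*}
\end{corollary}
\begin{proof}
The mean of $Q$ is the same under the law in Corollary~\ref{cor:threshold}(ii), and under that law $Q$ is at least the right-hand side for every outcome.
\end{proof}

So any such proof of the bound $O(\sqrt d)$ has degree $\Omega(d)$. The degree with which \eqref{eq:DM} reaches this bound is optimal up to an absolute constant.

\subsection{Implication for quantum state designs}
A \emph{state $m$-design} is a finitely supported law on unit vectors $\psi\in\CC^{n_1}\otimes\cdots\otimes\CC^{n_K}$, possibly with unequal weights, for which $\EE(\psi\psi^*)^{\otimes m}$ is exactly the same as for a uniformly random unit vector. The geometric entanglement is $E_g(\psi)=-\log_2\max_\phi|\ip\psi\phi|^2$, where $\phi$ runs over unit product vectors. \citet{Low09} noted that his method does not carry results proved with exponentially large nets over to designs with $m$ polylogarithmic in $N$. For the geometric entanglement of three parties, the next corollary shows that no method can.

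\begin{corollary}
Let $K\ge3$, and suppose that $t=2m$ satisfies (a) or (b) of Theorem~\ref{thm:main}. There is a state $m$-design all of whose states satisfy
\begin{align*}
E_g(\psi)\le\log_2N-\log_2\bigl(m\rho(20m)\bigr)+C .
\end{align*}
In particular, the right-hand side is at most
\begin{align*}
&\tfrac32\log_2n+\tfrac12\log_2m+C&&\text{for }(\CC^n)^{\otimes3}\text{ and }m\le n/2,\\
&K-\frac K{40m}\log_2(1+10m)+C&&\text{for }(\CC^2)^{\otimes K}\text{ and }m\le c_0K\log K .
\end{align*}
\end{corollary}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}. Every unit tensor has a fiber of squared length at least $n_1/N$. So any design works if (a) holds and $\rho(T)<\rho_0$, and we may again assume $\rho(T)\ge\rho_0$.

Let $\pi$ be Gaussian, and let $\nu$ be the law of $\theta$ plus an independent standard Gaussian tensor. Now
\begin{align*}
L_j(\tX)=\EE_\theta[z^j]\exp\bigl(z\ip\theta\tX-z^2\|\theta\|_F^2/2\bigr).
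\end{align*}
The $\pi$-mean of a product of $q$ such exponentials is exactly \eqref{eq:exp}. Hence Step 3 applies unchanged and gives \eqref{eq:mixed}. The bound \eqref{eq:bad} also holds, by the Gaussian tail bound. Since $\|\theta\|_F\le\sqrt N$ and $t\le N$, Gaussian concentration gives $\nu(\|\tX\|_F>C\sqrt N)\le e^{-(C_0+1)t}$ for a large enough $C$. By Lemma~\ref{lem:support}, there is a finitely supported law on
\begin{align*}
\bigl\{\norm\tX\ge\lambda/4,\ \|\tX\|_F\le C\sqrt N\bigr\}
\end{align*}
with Gaussian moments up to degree $2m$.

Let $\tZ=\tX+\mathrm i\tX'$, where $\tX$ and $\tX'$ are independent with this law. Then $\EE(\tZ\tZ^*)^{\otimes m}$ has its complex Gaussian value, which is a multiple of the value for a uniform unit vector. So the states $\psi=\tZ/\|\tZ\|_F$, with probabilities reweighted in proportion to $\|\tZ\|_F^{2m}$, form an $m$-design. Each of them has overlap at least $c\lambda/\sqrt N$ with a real unit product vector, which proves the first bound. The two special cases follow from \eqref{eq:hlow}.
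\end{proof}

In the other direction, Theorem 2.1(b) of \citet{DarMcK26} gives, for every $m$-design,
\begin{align*}
\EE\,2^{-mE_g(\psi)}\le\frac{m!}{N^m}\prod_{k=1}^K\binom{n_k+m-1}m .
\end{align*}
Take $m=n$ for three parties and $m=K$ for qubits, and compare with the corollary. The strength needed to guarantee $E_g\ge2\log_2n-O(1)$ with probability at least $1/2$ on $(\CC^n)^{\otimes3}$ is $m=\Theta(n)$. The strength needed to guarantee $E_g\ge K-O(\log K)$ in the same sense on $K$ qubits is $m=\Theta(K)$; \citet{Low09} had shown that $m=K^2$ suffices.

\end{document}
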